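# A Power Law For Context-tree Entropy Estimates Of Probabilistic Automata & Model-free Error Bars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression overestimates the entropy rate of a source. Schürmann and Grassberger proposed in 1996, on numerical evidence, that the excess decays like $c\log n/n^{\gamma}$ in the input length $n$. We analyze this ansatz for context-tree weighting, applied to strongly connected probabilistic automata with deterministic transitions. For every such source that is neither memoryless nor a periodic sequence, the bias is $n^{-\gamma}$ up to powers of $\log n$. The exponent $\gamma\in(0,1]$ is given by a spectral formula on pairs of states. Under an irreducibility condition on these pairs, the exact order is $n^{-\gamma}/\sqrt{\log n}$, or $n^{-\gamma}$ in a degenerate case, so the conjectured logarithm is wrong. Under further aperiodicity and incommensurability conditions, a three-point extrapolation recovers the bias up to a factor tending to one in probability. For every source in the class, we also obtain an asymptotically valid error bar from code lengths alone.

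## I. Motivation, Background & Contribution

A standard way to measure the entropy rate $H$ of a symbol stream is to compress it and report the code length per symbol, $\widehat H_n$. Convergence is often slow. Schürmann and Grassberger [2] therefore fitted
$$\widehat H_n\simeq H+c\,\frac{\log n}{n^{\gamma}}\tag{1}$$
to their measurements and extrapolated. Fits of this kind underlie later estimates of the entropy of natural languages [3].

Chattopadhyay and Lipson [1] point out that (1) is unproved, and that compression estimates come without error bars. They model sources by probabilistic finite state automata (PFSA), and observe that two states already suffice to slow down a Lempel–Ziv estimator. They respond with an estimator that is not a code length, whose analysis we do not use. We take up the questions they leave about compression. Is (1) true for such sources, what determines $\gamma$, and can the error be read from the data?

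We study context-tree weighting (CTW) [4], which performs very well in empirical comparisons of entropy estimators [5]. For finite-memory sources its bias is $O(\log n/n)$ [4], and code lengths obey a central limit theorem [6]. A PFSA usually has infinite memory. The closest result is due to Garivier [7], who determined the worst-case order of the CTW redundancy over renewal and Markov renewal processes. Travers and Crutchfield [8] proved that finite-context entropies of a PFSA converge exponentially fast. This implies a polynomial upper bound on the bias, but does not identify the exponent. Other recent bounds concern Markov chains [9], plug-in estimators [10], or much more expensive codes that average over hidden state sequences [11].

Our results are as follows. Memoryless sources and periodic sequences are excluded throughout.

1. **The power law holds for every strongly connected PFSA**, up to powers of $\log n$, with an explicit exponent (Theorem 4a).
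2. **The logarithm in (1) is wrong for pair-irreducible machines** (Theorem 4b). For these machines, no predictor based on suffix matching has held-out excess loss of smaller order (Theorem 5).
3. **Extrapolation is nevertheless valid** for machines that are pair-irreducible, aperiodic and incommensurate (Theorems 6 and 7b).
4. **Code lengths supply their own error bar**, which is asymptotically valid for each fixed source in the class (Theorem 7a).

For the non-synchronizable two-state example of [1], the bias has order $n^{-\gamma}/\sqrt{\log n}$ with $\gamma\approx0.2498$.

### A. Key Insight

Call a context ambiguous if it occurs in the data along two state paths that predict different next symbols. A context tree must either refine such a context and pay for the refinement, or keep it and mispredict. We show that the total excess code length is governed by the number of ambiguous contexts.

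These contexts label paths in a graph on pairs of states, of the kind used to study synchronization in [8]. Counting the paths gives $\gamma$. In the irreducible case, most ambiguous contexts are those on which two explanations end in a near tie. A tie after about $\log n$ steps has probability about $1/\sqrt{\log n}$, which explains the logarithmic correction.

### B. Entropy Rate & Code Length

The alphabet $\Sigma$ has $d\ge2$ symbols, $\lambda$ is the empty word, and logarithms are natural. We observe $X_1,\dots,X_n$ and the preceding $D$ symbols, which serve only as context. The depth $D\ge\log^2n$ is arbitrary, and all estimates are uniform in it.

A word $w$ is a *context at time $i$* if $X_{i-|w|}\cdots X_{i-1}=w$. Let $n_w$ count these times in $[1,n]$, and let $n_{w,\sigma}$ count those with $X_i=\sigma$. The Krichevsky–Trofimov probability $\mathsf K_w$ is the average of $\prod_\sigma\vartheta_\sigma^{n_{w,\sigma}}$ under the Dirichlet$(\frac12,\dots,\frac12)$ law on $\vartheta$. If $\mathsf M_w$ is the maximum of this product, then [12]
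$$(1+n_w)^{-C}\,\mathsf M_w\le\mathsf K_w\le\mathsf M_w,\tag{2}$$
with $C$ depending only on $d$. CTW sets $\mathsf W_w=\mathsf K_w$ when $|w|=D$, and otherwise
$$\mathsf W_w=\tfrac12\mathsf K_w+\tfrac12\prod_{\sigma}\mathsf W_{\sigma w}.\tag{3}$$
The estimate and its total bias are
$$\widehat H_n=-\tfrac1n\log\mathsf W_\lambda,\qquad R_n=n\,(\mathbb E\widehat H_n-H).$$

## II. Probabilistic Automata & Ambiguous Contexts

**Definition 1 (PFSA).** A PFSA is a tuple $G=(Q,\Sigma,\delta,\widetilde\pi)$ with $Q$ finite. In state $q$ it emits $\sigma$ with probability $\widetilde\pi(q,\sigma)$ and moves to $\delta(q,\sigma)$. The transitions of positive probability form a strongly connected graph.

**Notation.** We write $qw$ for the state reached from $q$ on $w$, and $p_q(w)$ for the probability of emitting $w$ from $q$. Put $p^*(w)=\max_qp_q(w)$. The matrix $\Gamma_w$ has entries $p_q(w)$ at $(q,qw)$ and zeros elsewhere, so $\Gamma_{xy}=\Gamma_x\Gamma_y$. The state chain has transition matrix $M=\sum_\sigma\Gamma_\sigma$ and stationary law $\wp$.

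The source is stationary, $X_i$ is emitted from state $q_{i-1}$, and $P(w)=\sum_q\wp_qp_q(w)$. Its entropy rate is $H=-\mathbb E\log p_{q_0}(X_1)$.

We take $G$ to be *minimal*: distinct states assign different probabilities to some word. Merging states achieves this without changing the source. We assume $|Q|\ge2$ and $H>0$, which excludes only memoryless sources and periodic sequences. Positive constants $c,C$ depend on $G$ and may change between occurrences.

**Lemma 1 (Word Probabilities & Counts).**

(a) $p^*(w)\le Ce^{-c|w|}$, and $cp^*(w)\le P(w)\le p^*(w)$.

(b) At most $Cy$ words $x$ satisfy $p^*(x)\ge1/y$.

(c) Let $Y$ count the positions, among $n$ consecutive ones, at which the machine is in state $q$ and then emits $z$. Then $\operatorname{Var}Y\le C\,\mathbb EY$.

*Proof.* (a) A run of $|Q|$ transitions of probability one contains a cycle that cannot be left. Strong connectivity would then force $H=0$. This gives the first bound, and the second follows from $\min_q\wp_q>0$.

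(b) Assume $y\ge1$. Generate a string from $q$, and let $J$ be the last index with $p_q(X_1\cdots X_J)\ge1/y$. The number of words with $p_q(x)\ge1/y$ equals $\mathbb E\sum_{j\le J}1/p_q(X_1\cdots X_j)$. By (a), the $j$th term is at most $Cye^{-c(J-j)}$. Sum over $j$ and $q$.

(c) Let $\eta_i$ be the indicators in $Y$, with mean $\mu$. For $1\le j<|z|$, an occurrence shifted by $j$ requires $j$ further prescribed symbols, so $\mathbb E\eta_i\eta_{i+j}\le C\mu e^{-cj}$. For the remaining $j\geq1$,
$$\operatorname{Cov}(\eta_i,\eta_{i+j})=\mu\,p_q(z)\big(M^{j-|z|}(qz,q)-\wp_q\big).$$
The partial sums of $\sum_m(M^m-\mathbf 1\wp)$ are bounded because $M$ is irreducible. Summing the covariances completes the proof. ∎

**Definition 2 (Ambiguity).** Let $B(w)$ be the maximum of $\min\{p_q(w),p_{q'}(w)\}$ over states $q,q'$ for which $qw$ and $q'w$ have different next-symbol laws. An empty maximum is zero. Set
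$$T(t)=\{w:B(w)\ge1/t\},\qquad N(t)=|T(t)|.$$

The definition gives
$$B(xw)\le p^*(x)B(w).\tag{4}$$
Thus $T(t)$ is a tree in which the children of $w$ are among the words $\sigma w$. For $t\ge2$ it contains $\lambda$, by minimality, and has depth at most $C\log t$.

### A. The Pair Graph

**Definition 3 (Pair Graph).** The vertices are the ordered pairs $(q,q')$ of distinct states. There is an edge labeled $\sigma$ from $(q,q')$ to $(q\sigma,q'\sigma)$ whenever $q\sigma\ne q'\sigma$ and $p_q(\sigma)p_{q'}(\sigma)>0$. It has two costs,
$$\ell_1=-\log p_q(\sigma),\qquad \ell_2=-\log p_{q'}(\sigma).$$
Paths may repeat edges, and costs add along them. Put $S=\ell_1+\ell_2$ and $\Delta=\ell_1-\ell_2$. A path is *$t$-admissible* if $\ell_1,\ell_2\le\log t$.

A *component* is a strongly connected component containing an edge. For a component $\mathcal C$, let $\rho_{\mathcal C}(\alpha,\beta)$ be the spectral radius of its adjacency matrix with edge weights $e^{-\alpha\ell_1-\beta\ell_2}$. Weights of parallel edges are added.

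**Lemma 2 (Contexts To Paths).**

(a) Every component has $\rho_{\mathcal C}(\frac12,\frac12)<1$. A path with $m$ edges has $S\ge cm-C$.

(b) Every $w\in T(t)$ labels a $t$-admissible path with $e^{-\ell_1}=p^*(w)$.

(c) The number of $t$-admissible paths is at most $CN(Ct)$.

*Proof.* (a) Choose $m$ so that the laws of the first $m$ symbols from distinct states are all different. Each row sum of the $m$th power of the weighted matrix is then at most $\sum_{|w|=m}\sqrt{p_q(w)p_{q'}(w)}<1$. In particular every cycle has $S>0$, which gives the second claim.

(b) Let $q$ attain $p^*(w)$. One of the two states attaining $B(w)$, say $q'$, has $q'w\ne qw$. Start the path at $(q,q')$.

(c) Suppose an admissible path labeled $w$ ends at $(q,q')$. Let $x\sigma$ be a shortest word with $p_q(x\sigma)\ne p_{q'}(x\sigma)$. Then $p_q(x)=p_{q'}(x)\ge c$, and the next-symbol laws after $x$ differ. Hence $wx\in T(Ct)$. Each word arises from boundedly many paths. ∎

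**Definition 4 (Scaling Exponent).** A *chain* is a set of components, possibly empty, that can all be visited by one path. Define
$$\theta=\max_{\text{chains }\mathcal K}\ \min\{\alpha+\beta:\ \alpha,\beta\ge0,\ \rho_{\mathcal C}(\alpha,\beta)\le1\text{ for all }\mathcal C\in\mathcal K\},$$
and put $\gamma=1-\theta$.

Lemma 2(a) and continuity give $0<\gamma\le1$. Also, $\gamma=1$ exactly when every component is a single cycle.

**Theorem 1 (Number Of Ambiguous Contexts).** For all large $t$,
$$t^\theta(\log t)^{-C}\le N(t)\le t^\theta(\log t)^C.$$

*Proof.* By Lemma 2 it suffices to count admissible paths, and these have $O(\log t)$ edges.

For the upper bound, group the paths by the chain they visit, and let $(\alpha,\beta)$ be optimal for that chain. Each path has weight $e^{-\alpha\ell_1-\beta\ell_2}\ge t^{-\theta}$. The total weight of those of length $m$ is bounded by the entry sum of the $m$th power of a matrix of spectral radius at most one. This is polynomial in $m$, which proves the upper bound.

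For the lower bound, assume $\theta>0$ and fix a maximizing chain. Consider nonnegative circulations $f$ on the edges inside its components. Let $f_v$ be the flow out of $v$, let $o(e)$ be the origin of $e$, and put
$$h(f)=\sum_ef_e\log\frac{f_{o(e)}}{f_e}.$$
This function is concave and positively homogeneous. The variational formula for the Perron eigenvalue [13, §3.1] says that $\log\rho_{\mathcal C}(\alpha,\beta)$ is the maximum of $h(f)-\alpha\ell_1(f)-\beta\ell_2(f)$ over circulations of mass one on $\mathcal C$. The minimum in Definition 4 is therefore the Lagrange dual of
$$\max\{h(f):\ell_1(f)\le1,\ \ell_2(f)\le1\}.$$
The feasible set is compact by Lemma 2(a), and small circulations are strictly feasible. Hence some feasible $f$ has $h(f)=\theta$.

Decompose $(\log t-C)f$ into simple cycles, round the multiplicities down, and add one copy of every simple cycle in the chain. This gives a positive integer circulation $F=f\log t+O(1)$.

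By the BEST theorem [14], a connected Eulerian digraph with out-degrees $F_v$ has at least $\prod_v(F_v-1)!$ Euler circuits. Identifying the copies of each edge, and using Stirling's formula, gives at least
$$\frac{\prod_v(F_v-1)!}{\prod_eF_e!}=\exp\big(\theta\log t+O(\log\log t)\big)$$
choices of one closed path in each component with edge counts $F$. Join them by fixed connecting paths. For $C$ large the resulting paths are admissible, which completes the proof. ∎

### B. Irreducible Pair Graphs

**Definition 5 (Pair-irreducibility).** $G$ is *pair-irreducible* if its pair graph has exactly one component $\mathcal C$, and $\mathcal C$ is not a single cycle. Set $\nu=0$ if $\Delta$ vanishes on every cycle, and $\nu=\frac12$ otherwise. Write
$$\psi(t)=t^\theta(\log t)^{-\nu}.$$

For example, $G$ is pair-irreducible if all probabilities are positive and the symbols generate a doubly transitive permutation group on $Q$.

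For a pair-irreducible machine, the swap $v=(q,q')\mapsto\bar v=(q',q)$ preserves $\mathcal C$. So $\log\rho_{\mathcal C}$ is symmetric as well as convex, and Definition 4 reduces to
$$\rho_{\mathcal C}(\theta/2,\theta/2)=1,\qquad 0<\theta<1.\tag{5}$$

Let $\xi$ be the corresponding positive eigenvector. The *tilted chain* follows an edge $e:v\to v'$ of $\mathcal C$ with probability $e^{-\theta S(e)/2}\xi_{v'}/\xi_v$. It is invariant under the swap, and gives each path a probability of order $e^{-\theta S/2}$. Let $\mathsf P$ be its law from a fixed vertex $v$, and let $S_m,\Delta_m$ be the sums over its first $m$ steps.

**Lemma 3 (Probability Of A Tie).** For all $s\ge0$ and all real $y$,
$$\sum_m\mathsf P(|S_m-s|\le1,\ |\Delta_m-y|\le1)\le C(1+s)^{-\nu}.\tag{6}$$
For some $C_0$ and all large $s$,
$$\mathsf P(\exists m:\ |S_m-s|\le C_0,\ |\Delta_m|\le C_0)\ge cs^{-\nu}.\tag{7}$$

*Proof.* By Lemma 2(a), only boundedly many $m$ put $S_m$ within a fixed distance of $s$, and they lie in $[cs-C,Cs+C]$. If $\nu=0$, then $\Delta_m$ is bounded and both claims follow.

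Suppose $\nu=\frac12$. There is a word $\mathsf a$ leading from $v$ to itself with $\Delta=\Delta_0\ne0$, and a word $\mathsf b$ leading from $v$ to $\bar v$. The words $\mathsf{abb}$ and $\mathsf{bab}$ both return to $v$. They have the same length, the same $S$, and hence the same probability. Their values of $\Delta$ are $\Delta_0$ and $-\Delta_0$.

Cut the trajectory into phrases, ending each at the first visit to $v$ after at least $|\mathsf{abb}|$ steps. The phrases are i.i.d., and their lengths have exponential tails. Call a phrase *special* if it is $\mathsf{abb}$ or $\mathsf{bab}$. Condition on everything except the choice between these two words in each special phrase. Then
$$S_m=S'_m+O(1),\qquad \Delta_m=\Delta'_m+\Delta_0(\varepsilon_1+\dots+\varepsilon_{J_m})+O(1).$$
Here $S'_m$ is computed with every special phrase set to $\mathsf{abb}$, $\Delta'_m$ omits the special phrases, and $J_m$ counts those completed by time $m$. These three quantities are fixed by the conditioning, while the $\varepsilon_i$ are independent fair signs.

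Chebyshev's inequality gives $\mathsf P(J_m<cm)\le C/m$. A sum of $J$ signs hits a bounded interval with probability at most $C/\sqrt{1+J}$. Since $J_m$ is nondecreasing, (6) follows.

The stationary mean of $\Delta$ is zero by symmetry. So its mean over a phrase is zero, and the same holds for $\Delta'$. By Kolmogorov's inequality and the tail bound on phrase lengths, $\max_{m\le Cs}|\Delta'_m|\le C'\sqrt s$ with probability at least $3/4$.

Take the first $m$ with $S'_m\ge s$. With probability at least $1/2$ we have both $|\Delta'_m|\le C'\sqrt s$ and $cs\le J_m\le Cs$. By Stirling's formula, the signs then cancel $\Delta'_m$ to within $2|\Delta_0|$ with probability at least $c/\sqrt s$. This proves (7). ∎

**Theorem 2 (Sharp Count).** If $G$ is pair-irreducible, then for large $t$,
$$N(t)\ge c\psi(t),\qquad \sum_{w\in T(t)}\log(2+tP(w))\le C\psi(t).$$
For $A\ge1$, the words with $tP(w)>A$ contribute at most $CA^{-c}\psi(t)$ to the sum.

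*Proof.* Apply (7) with $s=2\log t-2C_0$. The paths involved are admissible, and each has probability at most $Ct^{-\theta}$. Lemma 2(c) now gives the lower bound.

Next, classify admissible paths by $j=\lfloor2\log t-S\rfloor\ge0$. Admissibility forces $|\Delta|<j+1$. By (6), the number in class $j$ that lie within $\mathcal C$ is at most
$$C(j+1)\,t^\theta e^{-\theta j/2}(1+2\log t-j)^{-\nu}\le Ce^{-cj}\psi(t).$$
Any path has boundedly many edges outside $\mathcal C$, so the last bound holds for all paths in class $j$.

For the path assigned to $w$ by Lemma 2(b), we have $\log(tP(w))\le\log t-\ell_1<j+1$. Summing over all $j$, and then over $j>\log A-1$, completes the proof. ∎

## III. Code Length For PFSA-generated Processes

We compare CTW with an ideal code that knows the machine and its state. Let $\mathsf I_w$ be the product of $p_{q_{i-1}}(X_i)$ over the times with context $w$. Put
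$$\Lambda(w)=\log\frac{\mathsf I_w}{\mathsf W_w},\qquad\Lambda^0(w)=\log\frac{\mathsf I_w}{\mathsf K_w},\qquad\Lambda_n=\Lambda(\lambda).$$
With $\overline H_n=-\frac1n\log\mathsf I_\lambda$, we have
$$\widehat H_n=\overline H_n+\Lambda_n/n,\qquad\mathbb E\overline H_n=H,\qquad\mathbb E\Lambda_n=R_n.\tag{8}$$
The recursion (3) becomes
$$e^{-\Lambda(w)}=\tfrac12e^{-\Lambda^0(w)}+\tfrac12\prod_\sigma e^{-\Lambda(\sigma w)}.\tag{9}$$

**Lemma 4 (Comparison With The Ideal Code).** If no word of $U$ is a suffix of another, then $\mathbb E\prod_{u\in U}e^{-\Lambda(u)}\le1$. Also $\mathbb Ee^{-\Lambda^0(w)}\le1$. For fixed $D$, the sequence $R_n$ is nondecreasing, and $R_1=\log d-H>0$.

*Proof.* Each of $\mathsf W_u$ and $\mathsf K_u$ assigns probabilities sequentially to the symbols following $u$. At any time, at most one $u\in U$ is a context. The stated ratios are therefore nonnegative supermartingales starting at one. Each increment of $R_n$ is an expected relative entropy. The first forecast is uniform, and minimality rules out $H=\log d$. ∎

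**Lemma 5 (Unambiguous Contexts).** If $nB(w)\le1$, then $\mathbb E\Lambda^0(w)\le C\log(2+nP(w))$.

*Proof.* Let $q$ attain $p^*(w)$, and let $\vartheta^*$ be the next-symbol law at $qw$. The expected number of times with context $w$ and a different current law is at most $nB(w)\le1$.

Compare the ideal code with the fixed forecast $(1-\epsilon)\vartheta^*+\epsilon/d$, where $\epsilon=1/(2+nP(w))$. The latter loses at most $\log(d/\epsilon)$ at each exceptional time, and at most $2\epsilon$ at each other time. Now apply (2) and Jensen's inequality. ∎

**Lemma 6 (Ambiguous Contexts).** If $b=nB(w)$ is large enough, there is an event $\mathcal E$ with
$$\Pr(\mathcal E^c)\le C/b,\qquad\mathbb E\big[e^{-\Lambda^0(w)}\mathbf 1_{\mathcal E}\big]\le Ce^{-cb}.$$

*Proof.* Let $q,q'$ attain $B(w)$. For some $\sigma$, the probabilities $p_{qw}(\sigma)$ and $p_{q'w}(\sigma)$ differ by at least a constant $\zeta>0$. Distinguish occurrences of the context $w$ that start in $q$ from those that start in $q'$. Put $m=\lfloor b\min_r\wp_r/2\rfloor$, so that each kind has expected count at least $2m$.

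Let $\mathcal E$ be the event that, for each kind, there are at least $m$ occurrences and the frequency of $\sigma$ after the first $m$ is within $\zeta/4$ of its true probability. Lemma 1(c) and the inequalities of Chebyshev and Hoeffding give $\Pr(\mathcal E^c)\le C/b$.

Fix $\vartheta$, and modify the source by drawing the symbols after $w$ from $\vartheta$ during $[1,n]$. On trajectories of the original source, the likelihood ratio is $\prod_\sigma\vartheta_\sigma^{n_{w,\sigma}}/\mathsf I_w$. Under the modified source, $\mathcal E$ requires one of the two frequencies to miss $\vartheta_\sigma$ by at least $\zeta/4$. By the Azuma–Hoeffding inequality, this has probability at most $4e^{-m\zeta^2/8}$. Averaging over $\vartheta$ completes the proof. ∎

The upper bound below follows the usual method of comparing CTW with one well-chosen tree [4], [7]. The lower bound has to control all trees at once.

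**Theorem 3 (Redundancy From Ambiguity).** For large $n$,
$$R_n\le C\sum_{w\in T(n)}\log(2+nP(w)).\tag{10}$$
There is a constant $L_0$ such that, for every $L\ge L_0$,
$$\mathbb E\big(\tfrac14N(n/L)-\Lambda_n\big)^+\le CL^{-1/2}N(n/L)+1.\tag{11}$$

*Proof.* For a tree $T$, let $\partial T$ consist of the words $\sigma w\notin T$ with $w\in T$. In (9), keep only the second term at nodes of $T(n)$, and only the first at nodes of $\partial T(n)$. Each choice costs $\log2$. Lemma 5 and $P(\sigma w)\le P(w)$ then give (10).

For (11), let $T=T(n/L)$. If $T$ is empty, Lemma 4 suffices. For $w\in T$, let $m(w)$ count the words of $T$ with suffix $w$, and put $b=nB(w)\ge L$. By (4) and Lemma 1(b), $m(w)\le Cb/L$. Define
$$g(w)=\big(m(w)-\Lambda^0(w)\big)^+.$$

On the event $\mathcal E$ of Lemma 6, use $x^+\le e^x$. On its complement, use Cauchy–Schwarz and the bound $\mathbb E[((-\Lambda^0(w))^+)^2]\le2$, which follows from Lemma 4. For $L\ge L_0$ we obtain
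$$\mathbb Eg(w)\le Ce^{Cb/L-cb}+\frac{Cb}{L}\cdot\frac Cb+\frac C{\sqrt b}\le CL^{-1/2}.\tag{12}$$

Set $Y_u=e^{-\Lambda(u)}$ for $u\in\partial T$. For $w\in T$, set
$$Y_w=\tfrac12e^{-m(w)}+\tfrac12\prod_\sigma Y_{\sigma w}.$$
Induction in (9) gives
$$e^{-\Lambda_n}\le Y_\lambda\exp\sum_{w\in T}g(w).$$

Now $Y_\lambda$ is a nonnegative linear combination of products of distinct boundary variables. By Lemma 4, $\mathbb EY_\lambda\le Z_\lambda$, where $Z$ obeys the same recursion with boundary values one. Moreover $Z_w\le e^{-m(w)/4}$ by induction, because for $m\ge1$,
$$\tfrac12e^{-m}+\tfrac12e^{-(m-1)/4}\le e^{-m/4}.$$
Consequently
$$\tfrac14|T|-\Lambda_n\le\sum_{w\in T}g(w)+\log\big(e^{|T|/4}Y_\lambda\big).$$
The positive part of the last term has expectation at most one. Together with (12), this proves (11). ∎

**Theorem 4 (Main Theorem).** Let $G$ be a minimal PFSA with $|Q|\ge2$ and $H>0$. For all large $n$:

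(a) With $\gamma$ as in Definition 4,
$$n^{-\gamma}(\log n)^{-C}\le\mathbb E\widehat H_n-H\le n^{-\gamma}(\log n)^C.$$

(b) If $G$ is pair-irreducible, then
$$c\,n^{-\gamma}(\log n)^{-\nu}\le\mathbb E\widehat H_n-H\le C\,n^{-\gamma}(\log n)^{-\nu}.$$

*Proof.* For a large fixed $L$, (11) gives $R_n\ge\frac18N(n/L)-1$. Combine this and (10) with Theorem 1 for (a), and with Theorem 2 for (b). When $\theta=0$, the lower bound in (a) follows instead from $R_n\ge R_1>0$. ∎

**Remark.** The order in (b) differs from $\log n/n^{\gamma'}$ for every $\gamma'$. Thus no choice of parameters makes (1) asymptotically correct for CTW on a pair-irreducible machine.

**Corollary 1 (To Theorem 4).** If $\gamma>\frac12$, then $\sqrt n(\widehat H_n-H)$ converges to a centered, possibly degenerate, normal law. If $\gamma<\frac12$, it tends to $+\infty$ in probability.

*Proof.* The central limit theorem for finite Markov chains applies to $\overline H_n$. Lemma 4 gives $\mathbb E|\Lambda_n|\le R_n+2$, so the first claim follows from (8). For the second, take $L=\log n$ in (11). Then $\Lambda_n\ge n^\theta(\log n)^{-C}$ with probability tending to one. ∎

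### A. A Barrier For Suffix Matching

A *suffix predictor* is trained on $n$ symbols and tested on an independent stationary copy of the source. Its forecast may be any function of $G$, the training text, and the shortest suffix of the test past that is absent from that text. This covers smoothed frequency models of any order, context trees and prediction by partial matching, with counts frozen after training.

**Theorem 5 (Suffix Barrier).** If $G$ is pair-irreducible, then for large $n$ every suffix predictor has expected logarithmic loss at least $H+c\,n^{-\gamma}(\log n)^{-\nu}$.

*Proof.* By Theorem 2, there is a constant $A$ such that $U=\{w\in T(t):tP(w)\le A\}$ has at least $c\psi(t)$ elements. Take $t=2An$. Each $w\in U$ is absent from the training text with probability at least $1-nP(w)\ge\frac12$.

When $w$ is absent, the forecast is the same on all test pasts ending in $w$. Two different next-symbol laws each have mass at least $cB(w)$ among these pasts. By Pinsker's inequality, these pasts contribute at least $c/t$ to the excess loss.

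If $w,xw\in U$, then (4) and Lemma 1(a) bound $|x|$ by a constant. So each past is counted boundedly many times, and the total excess is at least $c|U|/t$. ∎

The barrier comes from the restriction to suffixes. Codes that average over hidden state sequences have bias $O(\log n/n)$ for a fixed number of states [11].

### B. A Limit Theorem

Extrapolation needs the ratio of the biases at two lengths to converge, which bounds of matching order do not ensure.

**Definition 6 (Incommensurability).** A number $\kappa>0$ is a *scale* of $G$ if $\Gamma_{z'}=\kappa\Gamma_z$ for nonempty words $z,z'$, where $z$ labels a closed path in the pair graph. We call $G$ *incommensurate* if it has two scales whose logarithms have an irrational ratio.

The next proof uses Poisson approximation of subtrees, as in the analysis of suffix trees [15], and a substitution argument modeled on Kesten's ratio limit theorem [16].

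**Theorem 6 (Limit Theorem).** Let $G$ be pair-irreducible, with an aperiodic state chain.

(a) $\Lambda_n/R_n\to1$ in $L^1$.

(b) If $G$ is also incommensurate, then $R_{\lfloor an\rfloor}/R_n\to a^{1-\gamma}$ for every $a>0$.

*Proof.* Let $t$ be real and large, $n=\lfloor t\rfloor$, and $T=T(t)$.

*Step 1: Local contributions.* We have $\Lambda_n=\sum_{w\in T}\tau(w)$, where
$$\tau(w)=\Lambda(w)-\sum_{\sigma w\in T}\Lambda(\sigma w)=\log\frac{\prod_\sigma\mathsf W_{\sigma w}}{\mathsf W_w}+\sum_{\sigma w\notin T}\Lambda(\sigma w).$$
By (2) and $\mathsf M_w\le\prod_\sigma\mathsf M_{\sigma w}$,
$$\mathsf K_w\le2^d(1+n_w)^C\prod_\sigma\mathsf W_{\sigma w}.$$
So the logarithm in $\tau(w)$ has absolute value at most $C\log(2+n_w)$. Lemmas 4 and 5 now give
$$\mathbb E|\tau(w)|\le C\log(2+tP(w)).$$

Fix $A$, and let $U=\{w\in T:tP(w)\le A\}$. By Theorem 2, the words outside $U$ contribute at most $CA^{-c}\psi(t)$ in $L^1$.

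Words of $U$ have length between $c\log t$ and $C\log t$. They satisfy $\mathbb En_w^2\le C_A$ by Lemma 1(c). Also $|\tau(w)|\le Cn_w$, since $\mathsf I_u$ and $\mathsf W_u$ always lie in $[c^{n_u},1]$.

*Step 2: Poisson approximation.* Fix $j\ge1$, and let $\tau_j(w)$ be $\tau(w)$ computed with depth $|w|+j$ in place of $D$. It too is bounded by $Cn_w$. It is a function of the matrix $t\Gamma_w$ and of the counts of the words $xw\sigma$ with $|x|=j$, classified by starting state. Up to the factor $n/t$, the means of these counts are also functions of $t\Gamma_w$, and they sum to at most $A$.

Say that two occurrences *clash* if they end at most $g=\lfloor\sqrt{\log t}\rfloor$ positions apart. A word that can clash with a shifted copy of itself has period at most $g$, and $U$ has only $t^{o(1)}$ such words. If two different words can clash, the one starting later is determined by the other, two offsets, and at most $g$ further symbols. Thus there are at most $|U|t^{o(1)}$ such pairs. These exceptions contribute $o(\psi(t))$ to the mean of $\sum_U\tau_j(w)$, and $o(\psi(t)^2)$ to its variance.

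Consider one or two words outside these exceptions. Condition on the history through one counted occurrence. The probability of another specified occurrence ending $i$ steps later is:

- zero, for $i\le g$;
- at most $Ce^{-c\min(i,\log t)}$, for $g<i\le\log^2t$;
- $1+o(1)$ times its stationary probability, for $i>\log^2t$, by aperiodicity.

The middle range sums to $o(1)$. Hence every joint factorial moment of the counts differs by $o(1)$, uniformly in the words, from that of independent Poisson variables. The means are bounded, so the method of moments gives approximation in total variation, together with uniform integrability of $n_w^2$. It follows that distinct non-exceptional terms have covariance $o(1)$, and that
$$\mathbb E\tau_j(w)=F(t\Gamma_w)+o(1),$$
where $F$ is the expectation under Poisson counts. Membership in $U$ is also determined by $t\Gamma_w$, and we set $F=0$ when it fails. The function $F$ is bounded, and depends on $A,j$ but not on $t,D$.

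A node visited at most once has $\mathsf W=\mathsf K$. So $\tau_j(w)=\tau(w)$ unless two occurrences of $w$ are preceded by the same $j$ symbols. For non-exceptional $w$, this has probability at most
$$\sum_{|x|=j}(tP(xw))^2+o(1)\le C_Ae^{-cj}+o(1).$$
Put $\Phi(t)=\sum_wF(t\Gamma_w)$. Cauchy–Schwarz and the preceding estimates give
$$\mathbb E|\Lambda_n-\Phi(t)|\le\big(CA^{-c}+C_Ae^{-cj}+o(1)\big)\psi(t).\tag{13}$$
Let $t$, then $j$, then $A$ tend to infinity. Since $R_n\ge c\psi(t)$, this proves (a). It also shows that changing $D$ changes $R_n$ only by a factor $1+o(1)$.

*Step 3: Substitution.* Let $\Gamma_{z'}=\kappa\Gamma_z$ as in Definition 6, and let $\#_z(w)$ count the occurrences of $z$ in $w$. Replacing a marked occurrence of $z$ by $z'$ is a bijection of marked words, and it multiplies $\Gamma_w$ by $\kappa$. Therefore
$$\sum_wF(t\Gamma_w)\,\#_z(w)=\sum_wF\big((t/\kappa)\Gamma_w\big)\,\#_{z'}(w).\tag{14}$$

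Let $\phi(z)>0$ be the stationary frequency of $z$ in the tilted chain, and let $\overline S$ be the stationary mean of $S$ per step. The words $z,z'$ connect the same vertices, with values of $S$ differing by $-2\log\kappa$. Hence $\phi(z')=\kappa^\theta\phi(z)$.

Each word of $U$ labels a path with $S=2\log t+O_A(1)$. The part of this path in $\mathcal C$ has tilted probability at least $ct^{-\theta}$. In a finite irreducible chain, an empirical average misses its mean by a fixed amount with exponentially small probability [13, §3.1]. So for each $\epsilon>0$, all but $O(t^{\theta-c_\epsilon})$ words of $U$ satisfy
$$\big|\#_z(w)-2\phi(z)\log t/\overline S\big|\le\epsilon\log t.$$
The corresponding statement holds for $z'$ at scale $t/\kappa$. Dividing (14) by $2\phi(z)\log t/\overline S$ gives
$$\Phi(t)=\kappa^\theta\Phi(t/\kappa)+o(\psi(t)).$$
By (13), $R_{\lfloor t/\kappa\rfloor}/R_{\lfloor t\rfloor}\to\kappa^{-\theta}$.

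The numbers $a$ with $R_{\lfloor at\rfloor}/R_{\lfloor t\rfloor}\to a^\theta$ form a multiplicative group, which is dense by incommensurability. By Step 2 we may compare different lengths at a common depth, where $R_n$ is monotone. The limit therefore extends to all $a>0$, which completes the proof. ∎

## IV. Algorithmic Implementation

Cut the input into $k$ equal blocks, and run CTW afresh on each, using the preceding $D$ symbols as context. Let $\widehat H^{(k)}$ be the average of the $k$ estimates. The ideal code length is unaffected by cutting, so
$$\widehat H^{(k)}=\overline H_n+\frac1n\sum_{i=1}^k\Lambda^{(i)},\tag{15}$$
where each $\Lambda^{(i)}$ is distributed as $\Lambda_{n/k}$. Differences between these averages cancel the fluctuation of $\overline H_n$ exactly.

**Algorithm 1 (Entropy Rate With Error Estimates).**

1. Set $k=4\lceil e^{\sqrt{\log n}}\rceil$. Discard fewer than $k$ symbols so that $k$ divides $n$.
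2. Compute $\widehat H^{(1)}=\widehat H_n$, $\widehat H^{(2)}$, $\widehat H^{(4)}$ and $\widehat H^{(k)}$.
3. Return $\widehat H_n$ and the error bar
$$\mathbf E=|\widehat H^{(k)}-\widehat H^{(1)}|+\frac{\log n}{\sqrt n}.$$
4. When they are defined, also return Aitken's extrapolated bias and the fitted exponent,
$$\mathbf b=\frac{(\widehat H^{(2)}-\widehat H^{(1)})^2}{\widehat H^{(4)}-2\widehat H^{(2)}+\widehat H^{(1)}},\qquad\widehat\gamma=\log_2\frac{\widehat H^{(4)}-\widehat H^{(2)}}{\widehat H^{(2)}-\widehat H^{(1)}}.$$

With $D=\lceil\log^2n\rceil$ and a fixed alphabet, this takes $O(n\log^2n)$ arithmetic operations. It uses no information about the machine.

**Theorem 7 (Validity Of The Error Estimates).**

(a) For every source in Theorem 4 and every $\epsilon>0$, with probability tending to one,
$$|\widehat H_n-H|\le\mathbf E\le n^{-\min(\gamma,1/2)+\epsilon}.$$

(b) If $G$ is pair-irreducible, aperiodic and incommensurate, then in probability
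$$\frac{\mathbf b}{\mathbb E\widehat H_n-H}\to1,\qquad\widehat\gamma\to\gamma.$$
If also $\gamma<\frac12$, then $(\widehat H_n-\mathbf b-H)/(\widehat H_n-H)\to0$ in probability.

*Proof.* (a) By (15) and Theorem 4,
$$n\,\mathbb E|\widehat H^{(k)}-\widehat H^{(1)}|\le k(R_{n/k}+2)+R_n+2\le n^{\theta+o(1)}.$$
Markov's inequality gives the bound on $\mathbf E$.

With probability tending to one, $|\overline H_n-H|\le\log n/(2\sqrt n)$ and $|\Lambda_n|\le n^\theta(\log n)^C$. This proves coverage when $\theta<\frac12$.

Otherwise, apply (11) to each block with $L=\log n$, and sum. With probability tending to one,
$$\sum_i\Lambda^{(i)}\ge\tfrac18\,k\,N\Big(\frac n{k\log n}\Big)\ge k^\gamma n^\theta(\log n)^{-C}.$$
Since $k^\gamma$ outgrows every power of $\log n$, this exceeds $2|\Lambda_n|$. Thus $|\widehat H^{(k)}-\widehat H^{(1)}|\ge|\Lambda_n|/n$, and (8) gives coverage.

(b) For a fixed number $r$ of blocks, Theorem 6 and (15) give
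$$\widehat H^{(r)}-\overline H_n=\big(r^\gamma+o_P(1)\big)R_n/n.$$
Substitute $r=1,2,4$ in the formulas for $\mathbf b$ and $\widehat\gamma$. If $\gamma<\frac12$, then $\overline H_n-H=o_P(R_n/n)$, which gives the last claim. ∎

### A. Application To Two-state Machines

In the synchronizable example of [1], each symbol determines the next state. The pair graph has no edges, so $\gamma=1$, and (10) gives bias $O(\log n/n)$.

In the non-synchronizable example, $\sigma_0$ fixes both states and $\sigma_1$ exchanges them. The two states emit $\sigma_1$ with probabilities $0.15$ and $0.75$. This machine is aperiodic and pair-irreducible, with $\nu=\frac12$. Equation (5) reads
$$\Big(\frac{17}{80}\Big)^{\theta/2}+\Big(\frac9{80}\Big)^{\theta/2}=1,$$
which gives $\gamma\approx0.2498$. The words $\sigma_1\sigma_1$ and $(\sigma_0\sigma_1)^2$ have matrices $\frac9{80}I$ and $\frac{153}{6400}I$. These two numbers are scales, and their logarithms have an irrational ratio because only the second involves the prime $17$. All our theorems therefore apply. Asymptotically, halving the bias takes about sixteen times as much data.

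Keep these transitions, but let the states emit $\sigma_1$ with probabilities $p$ and $1-p$, where $0<p<\frac12$. Then
$$\gamma=1-\frac{2}{\log_2\big(1/(p(1-p))\big)}.$$
Every exponent in $(0,1)$ occurs. So CTW has no polynomial rate common to all two-state binary sources, even if the constant may depend on the source.

Finally, add to the non-synchronizable example a third symbol of small probability that resets the state. The machine becomes synchronizable, while the root of (5) barely moves. A synchronizing string therefore does not ensure fast convergence.

## V. Summary & Conclusion

For CTW on strongly connected probabilistic automata, the Schürmann–Grassberger power law holds up to logarithmic factors, and the pair graph determines its exponent. For pair-irreducible machines we found the exact order, which contradicts the conjectured logarithm. With aperiodicity and incommensurability, extrapolation still recovers the leading bias.

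All statements are asymptotic for a fixed source, and the error bar is not uniform over machines. We have not determined the logarithmic factor for general pair graphs, or shown that $R_n/\psi(n)$ converges. The analysis does not cover general hidden Markov sources, Lempel–Ziv code lengths, or the particular context-selection codes used in [2].

## References

[1] I. Chattopadhyay and H. Lipson, "Computing entropy rate of symbol sources & a distribution-free limit theorem," arXiv:1401.0711, 2014.

[2] T. Schürmann and P. Grassberger, "Entropy estimation of symbol sequences," *Chaos*, vol. 6, 1996.

[3] R. Takahira, K. Tanaka-Ishii and Ł. Dębowski, "Entropy rate estimates for natural language: a new extrapolation of compressed large-scale corpora," *Entropy*, vol. 18, 2016.

[4] F. Willems, Y. Shtarkov and T. Tjalkens, "The context-tree weighting method: basic properties," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

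[5] Y. Gao, I. Kontoyiannis and E. Bienenstock, "Estimating the entropy of binary time series: methodology, some theory and a simulation study," *Entropy*, vol. 10, 2008.

[6] I. Kontoyiannis, "Second-order noiseless source coding theorems," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[7] A. Garivier, "Redundancy of the context-tree weighting method on renewal and Markov renewal processes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] N. Travers and J. Crutchfield, "Exact synchronization for finite-state sources" and "Asymptotic synchronization for finite-state sources," *J. Stat. Phys.*, vol. 145, 2011.

[9] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu and T. Yu, "Entropy rate estimation for Markov chains with large state space," arXiv:1802.07889, 2018.

[10] J. O. Santana and R. F. Ferreira, "Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory," arXiv:2609.32713, 2026.

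[11] Y. Han, T. Jiang and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[12] R. Krichevsky and V. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[14] T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and trees in oriented linear graphs," *Simon Stevin*, vol. 28, 1951.

[15] P. Jacquet and W. Szpankowski, *Analytic Pattern Matching*, Cambridge University Press, 2015.

[16] H. Kesten, "On the number of self-avoiding walks," *J. Math. Phys.*, vol. 4, 1963.
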